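# Energy-optimal predictive control of discrete-time port-Hamiltonian systems: Vanishing residuals and pointwise estimates under regular aperiodic operation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider model predictive control (MPC) without terminal conditions for energy-optimal output stabilization of discrete-time single-input port-Hamiltonian systems with continuous coefficients. Singh, Schaller, Faulwasser and Worthmann bounded the time-averaged deviation of the closed loop from a turnpike set by a residual that need not vanish for long horizons. We keep their algorithm and assume that the optimal values stay uniformly within a bounded distance of a linear function of the horizon. This alone gives an estimate that contains theirs. If the optimal regime is also regular (smooth data, inactive constraints, controllable linearization) and aperiodic, the closed-loop average cost tends to its least possible value. If, moreover, the turnpike set contains an infinite trajectory and a Sard-type condition holds, then for long horizons the closed loop lies outside a prescribed neighborhood of that set at only a bounded number of instants in infinite time. A smooth example shows that aperiodicity cannot be omitted. For controllable linear systems, the average deviation vanishes for long horizons if and only if the turnpike set contains a steady state, and the average cost is then $O(1/N)$ in the horizon $N$.

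## 1 Introduction

Port-Hamiltonian (pH) models describe a physical system through the energy that it stores, dissipates and exchanges [2]. The supplied energy is therefore a natural cost in optimal control. By the energy balance, this cost penalizes dissipation, which leads to turnpike behavior near the states where no energy is lost [3].

Singh, Schaller, Faulwasser and Worthmann [1] studied the resulting MPC closed loop for discrete-time pH systems with an additional tracking cost. Their turnpike set $\mathbb Y$ consists of the admissible states with zero dissipation and zero tracking error. Their Assumptions 3.4, 3.5 and 3.8 include the following requirements.

- **(A1)** The set $\mathbb Y$ is reachable from every admissible state in bounded time.
- **(A2)** From each point of $\mathbb Y$, the state can be kept in an arbitrarily small neighborhood of $\mathbb Y$ for arbitrarily long times.
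- **(A3)** Any two states in some neighborhood of $\mathbb Y$ can be joined in exactly $2M$ steps with rotated cost at most $\varepsilon_{\rm exc}$.

Their main result [1, Theorem 3.9] states that, for some $\alpha\in\mathcal K_\infty$ and all large horizons, the closed loop satisfies
$$\limsup_{P\to\infty}\frac1P\sum_{k=0}^{P-1}\alpha(\operatorname{dist}(x_k,\mathbb Y))\le\varepsilon_{\rm exc}.\tag{1}$$
This permits infinitely many large departures from $\mathbb Y$, and the right-hand side need not be small.

For economic MPC without terminal conditions, vanishing residuals and practical stability are known when a steady state is optimal [4, 5]. They can fail when a periodic orbit is optimal [6]. In that case they are recovered by applying several inputs per optimization [6], by constancy conditions along the orbit [7], or by discounting [8, 9]. Stability results for more general time-invariant regimes use terminal conditions, see [10] and the survey [11]. We know of no result with a vanishing residual for the unmodified one-step scheme that covers, for instance, quasi-periodic optimal regimes of a time-invariant system.

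This work gives such a result for the problem of [1]. Theorem 3.9 first replaces $\varepsilon_{\rm exc}$ by the cost of delaying the optimal regime by one step, which contains (1). For regular aperiodic regimes it removes the residual without using (A2) or (A3). If $\mathbb Y$ contains an infinite trajectory and the regime satisfies a Sard-type condition, it also replaces the time average by a pointwise estimate. Theorem 3.11 gives rates for controllable linear systems with a steady state in $\mathbb Y$. It needs no detectability, and the constraints may be active.

Several ideas come from earlier work. Estimating the closed loop by inserting a step into an optimal trajectory is due to Grüne [4]. The link between aperiodicity and convergence of value iteration is classical for finite state spaces [12]. Limit sets of nonexpansive semigroups were analyzed in [13] and used for Hamilton–Jacobi equations in [14]. Our flatness estimate is an analogue of Mather's quadratic estimate, whose combination with Sard-type lemmas follows [15]. The barrier argument for the closed loop adapts a Lyapunov criterion from [16].

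Section 2 formulates the problem. Section 3 contains the results and their proofs, Section 4 gives three examples, and Section 5 concludes.

**Notation:** We write $|\cdot|$ for the Euclidean norm, $B_r(a)$ for the open ball, $\|\cdot\|_\infty$ for the supremum norm and $\#$ for cardinality. The class $\mathcal K_\infty$ consists of the increasing homeomorphisms of $[0,\infty)$. Sequence spaces carry the product topology, and $\theta$ is the shift, $(\theta z)_k=z_{k+1}$.

## 2 Preliminaries and problem description

We recall the system class of [1], rewrite the cost using the energy balance, and state our standing assumption.

*Difference and differential representation:* Let $H(x)=\frac12x^\top Qx$ with $Q$ positive definite, and let $b\in\mathbb R^n\setminus\{0\}$. Let $J(x)$ be skew-symmetric and $R(x)$ symmetric positive semidefinite, both continuous in $x$. Put
$$J_1=I-\tfrac12(J-R)Q,\qquad J_2=I+\tfrac12(J-R)Q,\qquad F(x)=J_1^{-1}(x)J_2(x)x .$$
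The pH system is
$$x_{k+1}=F(x_k)+bu_k,\qquad y_k=b^\top QF(x_k)+\tfrac12b^\top Qb\,u_k.\tag{2}$$
Direct computation gives
$$u_ky_k=H(x_{k+1})-H(F(x_k)),\qquad H(x)-H(F(x))=|R^{1/2}(x)QJ_1^{-1}(x)x|^2.\tag{3}$$

*Problem description:* Let $\mathbb X=\{H\le C\}$ with $C>0$, and let $\mathbb U$ be a compact interval with $0$ in its interior. A *trajectory* is a finite, one-sided or two-sided solution of (2) with states in $\mathbb X$ and inputs in $\mathbb U$. Its *length* is its number of steps. Given $c\in\mathbb R^n$ and $y_{\rm ref}\in\mathbb R$, consider
$$V_N(x)=\min\sum_{k=0}^{N-1}\big(u_ky_k+|c^\top\xi_k-y_{\rm ref}|^2\big),\tag{E-OCP}$$
where the minimum is over trajectories $\xi$ of length $N$ with $\xi_0=x$. A *closed loop with horizon $N$* is a sequence $(x_k)_{k\ge0}$ such that each $x_{k+1}$ is the state $\xi_1$ of some minimizer starting at $x_k$. All results hold for every choice of minimizers.

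Define the rotated stage cost and the turnpike set by
$$\ell(x)=H(x)-H(F(x))+|c^\top x-y_{\rm ref}|^2\ge0,\qquad \mathbb Y=\{x\in\mathbb X:\ell(x)=0\}.$$
If $\mathbb Y\ne\emptyset$, there is $\alpha\in\mathcal K_\infty$ with $\ell\ge\alpha(\operatorname{dist}(\cdot,\mathbb Y))$ on $\mathbb X$ [1, Lemma 3.3]. This is the function in (1). By (3), the objective in (E-OCP) equals
$$\sum_{k=0}^{N-1}\ell(\xi_k)+H(\xi_N)-H(\xi_0).$$
The term $H(\xi_N)$ affects the minimizers, and we retain it throughout.

**Assumption 2.1 (Bounded excess cost).** There are $\ell^*\ge0$ and $K>0$ such that $W_N:=V_N+H-N\ell^*$ satisfies $\|W_N\|_\infty\le K$ on $\mathbb X$ for all $N\ge0$.

Every trajectory then satisfies $\sum_{k<P}\ell(\xi_k)\ge P\ell^*-K-C$. Hence no controller achieves an asymptotic average cost below $\ell^*$.

**Remark 2.2 (Sufficient conditions).** Assumption 2.1 holds with $\ell^*=0$ if every state can be steered in bounded time onto some infinite trajectory in $\mathbb Y$.

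Conditions (A1) and (A2) imply this. Indeed, by (A2) the compact set of successors of any $z\in\mathbb Y$ meets every neighborhood of the compact set $\mathbb Y$, so it meets $\mathbb Y$. Thus (A2) forces $\mathbb Y$ to be control invariant, which Assumption 2.1 does not.

Assumption 2.1 also holds, possibly with $\ell^*>0$, if the set reachable in exactly $M_0$ steps is the same for all initial states. To see this, let $\tilde V_N=\min\sum_{k<N}\ell(\xi_k)$. Then $\max\tilde V_N$ is subadditive in $N$, $\min\tilde V_N$ is superadditive, and they differ by at most $M_0\max\ell$. By Fekete's lemma, $N\ell^*$ lies between them for a suitable $\ell^*$.

Put $g=\ell-\ell^*$ and $\Sigma_i^j(\xi)=\sum_{k=i}^{j-1}g(\xi_k)$. Dynamic programming gives $W_N=T^NH$, where
$$(T\Psi)(x)=g(x)+\min\{\Psi(x'):x'\text{ is an admissible successor of }x\}.$$
The operator $T$ is monotone, commutes with adding constants, and is nonexpansive in $\|\cdot\|_\infty$. Therefore
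$$\varepsilon_N:=\max_{\mathbb X}\,(W_N-W_{N-1})$$
is nonincreasing, and it is nonnegative because $(W_N)$ is bounded. Every closed loop satisfies $W_N(x_k)=g(x_k)+W_{N-1}(x_{k+1})$, and hence
$$W_N(x_{k+1})\le W_N(x_k)-g(x_k)+\varepsilon_N.\tag{4}$$

*Almost periodic sequences:* A bounded sequence $(a_j)_{j\in\mathbb Z}$ is almost periodic if its shifts form a relatively compact set in $\|\cdot\|_\infty$. We use the following classical facts [17]. The limit $\hat a(\lambda)=\lim_{P}\frac1P\sum_{j=0}^{P-1}\lambda^{-j}a_j$ exists whenever $|\lambda|=1$, and

- **(AP1)** if $a\ge0$ and $\hat a(1)=0$, then $a=0$;
- **(AP2)** if $\hat a(\lambda)=0$ for all $\lambda\ne1$, then $a$ is constant.

## 3 Closed-loop practical stability

We first identify the optimal regime and show that optimal trajectories pass near it. We then prove that $W_N$ converges when this regime is regular and aperiodic. The limit serves as a Lyapunov function in the main result, Theorem 3.9. Linear systems are treated last. Assumption 2.1 is in force up to and including Theorem 3.9.

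**Proposition 3.1 (Recursive feasibility and continuity).** Problem (E-OCP) has a solution for every $x\in\mathbb X$, and $T$ preserves continuity. Moreover, for all $L\in\mathbb N$ and $\delta>0$ there is $r>0$ with the following property. If $\xi$ is a trajectory of length at most $L$ and $x\in\mathbb X\cap B_r(\xi_0)$, then some trajectory from $x$ stays within distance less than $\delta$ of $\xi$ at every step.

*Proof.* By (3), the quadratic polynomial $u\mapsto H(F(x)+bu)-C$ is nonpositive at $0$. Its leading coefficient is a positive constant, so its roots are real and continuous in $x$. The admissible inputs at $x$ thus form a compact interval that contains $0$ and has continuous endpoints. This proves the first two claims. For the last one, project the inputs of $\xi$ successively onto these intervals and use uniform continuity. ∎

A two-sided trajectory $z$ is *recurrent* if $\theta^{k_i}z\to z$ for some $k_i\to\infty$. Define the *optimal regime* and its set of states by
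$$\Gamma=\operatorname{cl}\Big\{z\text{ recurrent}:\ \sup_{i<j}|\Sigma_i^j(z)|<\infty\Big\},\qquad \mathbb M=\{z_0:z\in\Gamma\}.$$
Both sets are compact, and $\theta\Gamma=\Gamma$. If $S$ is continuous and $S\le TS$, then
$$S(z_0)=g(z_0)+S(z_1)\qquad\text{for all }z\in\Gamma.\tag{5}$$
Indeed, along a recurrent trajectory with bounded sums, the nonnegative numbers $g(z_k)+S(z_{k+1})-S(z_k)$ are summable. They vanish by recurrence, and (5) passes to the closure.

If $\ell^*=0$, we may take $S=0$. Then $\Gamma$ is the closure of the set of recurrent trajectories in $\mathbb Y$, and $\mathbb M\subset\mathbb Y$.

Call a trajectory *good* if $|\Sigma_i^j(\xi)|\le2K$ for all $i<j$. Minimizers of (E-OCP) are good, since they satisfy $\Sigma_i^j(\xi)=W_{N-i}(\xi_i)-W_{N-j}(\xi_j)$.

**Lemma 3.2 (Interval turnpike w.r.t. $\Gamma$).** Assign numbers $m_z\in\mathbb N$ and $\delta_z>0$ to every $z\in\Gamma$. There are a finite set $\Gamma'\subset\Gamma$ and $L\in\mathbb N$ such that every good trajectory $\xi$ of length at least $L$ satisfies
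$$|\xi_{i+k}-z_k|<\delta_z\qquad(0\le k\le m_z)\tag{6}$$
for some $z\in\Gamma'$ and some $0\le i\le L-m_z$. In particular, $\Gamma\ne\emptyset$, and every infinite good trajectory comes arbitrarily close to $\mathbb M$.

*Proof.* The open sets $\{z':|z'_k-z_k|<\delta_z,\ 0\le k\le m_z\}$ cover $\Gamma$. Let $\Gamma'$ index a finite subcover. If no $L$ works, a diagonal argument yields an infinite good trajectory that violates (6) for all $i\ge0$ and $z\in\Gamma'$.

The two-sided limits of its shifts form a nonempty compact shift-invariant set of good trajectories. By Birkhoff's recurrence theorem, this set contains a recurrent trajectory. That trajectory belongs to $\Gamma$ but to no member of the subcover, a contradiction. ∎

It follows that $\ell^*=0$ if and only if $\mathbb Y$ contains an infinite trajectory.

Let $D_m(x,x')$ be the infimum of $\Sigma_0^m(\xi)$ over trajectories of length $m$ from $x$ to $x'$, with $\inf\emptyset=\infty$. Let $\bar D_m$ be its upper semicontinuous envelope on $\mathbb X\times\mathbb X$. Define the *delay cost* $\sigma$ and, when $\ell^*=0$, the *excursion cost* $\chi$ by
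$$\sigma=\sup_{z\in\Gamma}\ \inf_{m\ge1}\big[\bar D_{m+1}(z_0,z_m)-\Sigma_0^m(z)\big],\qquad \chi=\inf_{m\ge2}\ \sup_{a,a'\in\mathbb M}\bar D_m(a,a').$$
If $\ell^*=0$, then $\sigma\le\chi$. Under (A1)–(A3) we therefore have
$$\ell^*=0,\qquad\sigma\le\chi\le\varepsilon_{\rm exc}.\tag{7}$$

**Lemma 3.3.** We have $\lim_{N\to\infty}\varepsilon_N\le\sigma$.

*Proof.* Let $s>\sigma$. For each $z\in\Gamma$ choose $m_z$ and $\delta_z$ such that (6) implies
$$D_{m_z+1}(\xi_i,\xi_{i+m_z})\le\Sigma_i^{i+m_z}(\xi)+s .$$
By Lemma 3.2, every minimizer with horizon $N\ge L$ contains such a segment. Replacing it by a segment that is one step longer gives $W_{N+1}\le W_N+s$. ∎

The next assumption concerns only the system near the optimal regime.

**Assumption 3.4 (Regularity).** The maps $J$ and $R$ are $\mathcal C^2$ near $\mathbb M$. The states and inputs of every $z\in\Gamma$ lie in the interiors of $\mathbb X$ and $\mathbb U$. There is $m\in\mathbb N$ such that, for all $z\in\Gamma$,
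$$\operatorname{rank}\big[\,b,\ F'(z_{m-1})b,\ \dots,\ F'(z_{m-1})\cdots F'(z_1)b\,\big]=n .$$

**Lemma 3.5 (Local steering).** Under Assumption 3.4 there are $r,\gamma>0$ such that every $z\in\Gamma$ admits a $\mathcal C^2$ function $\psi_z$ on $B_r(z_0)\times B_r(z_m)\subset\mathbb X\times\mathbb X$ with
$$D_m\le\psi_z,\qquad\psi_z(z_0,z_m)=\Sigma_0^m(z),\qquad\|\psi_z''\|\le\gamma .$$

*Proof.* Fix $z\in\Gamma$. For $(x,u)$ near the initial state and first $m$ inputs of $z$, the solution of (2) is admissible. Its endpoint $X_m(x,u)$ and its cost $\Sigma(x,u)$ are $\mathcal C^2$.

By the rank condition, we can split $u=(u',u'')$ so that $\partial X_m/\partial u'$ is invertible. Then $\Xi(x,u)=(x,X_m(x,u),u'')$ is a local $\mathcal C^2$ diffeomorphism. For $\tilde z\in\Gamma$ near $z$, with inputs $\tilde u$, put
$$\psi_{\tilde z}(x,x')=\Sigma\big(\Xi^{-1}(x,x',\tilde u'')\big).$$
These functions have the required properties, with constants that are uniform for $\tilde z$ near $z$. Compactness of $\Gamma$ finishes the proof. ∎

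Call $\varphi:\mathbb M\to\mathbb C$ *flat* if $|\varphi(a)-\varphi(a')|\le\gamma'|a-a'|^2$ for some $\gamma'$ and all $a,a'\in\mathbb M$. Call $\mathbb M$ *thin* if the range of every real flat function has empty interior. This is the Sard-type condition mentioned above.

**Assumption 3.6 (Aperiodicity).** If $\varphi$ is flat, $|\lambda|=1$, $\lambda\ne1$, and $\varphi(z_1)=\lambda\varphi(z_0)$ for all $z\in\Gamma$, then $\varphi=0$.

To explain the name, define a *cycle* as a family of $p\ge2$ disjoint nonempty sets $M_0,\dots,M_{p-1}$, each open and closed in $\mathbb M$, such that
$$z_0\in M_i\iff z_1\in M_{i+1\bmod p}\qquad\text{for all }z\in\Gamma\text{ and all }i.$$
A set is *rectifiably connected* if any two of its points are joined by a rectifiable curve within the set.

**Proposition 3.7 (Criteria).**

(a) Assumption 3.6 holds if, for every $z\in\Gamma$, the points $z_0$ and $z_1$ coincide or are joined by a rectifiable curve in $\mathbb M$. It also holds if $\theta$ is topologically mixing on $\Gamma$.

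(b) The set $\mathbb M$ is thin if it is a countable union of rectifiably connected sets, or if it lies in an affine subspace of dimension at most two. The latter is automatic if $\ell^*=0$, $c\ne0$ and $n\le3$.

(c) If $\mathbb M$ is thin, Assumption 3.6 holds if and only if there is no cycle.

*Proof.* (a) Flat functions are constant on rectifiable curves, as one sees by refining partitions. This proves the first claim. For the second, let $\varphi$ and $\lambda$ be as in Assumption 3.6, and suppose $\varphi(z_0)\ne0$. Every neighborhood $O$ of $z$ in $\Gamma$ meets $\theta^kO$ for all large $k$. Hence $\lambda^k\to1$, which is impossible for $\lambda\neq1$.

(b) In the first case, flat functions have countable range. In the second, apply Ferry's lemma [15, Appendix A] with $d=q=2$. It states that a map on a subset of $\mathbb R^d$ that is Hölder continuous with exponent $q>1$ has an image of zero $d/q$-dimensional Hausdorff measure. Finally, $\ell^*=0$ implies $\mathbb M\subset\{c^\top x=y_{\rm ref}\}$.

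(c) Given a cycle, let $\lambda$ be a primitive $p$-th root of unity. Put $\varphi=\lambda^i$ on $M_i$ and $\varphi=0$ elsewhere. This function is locally constant, hence flat, and it violates Assumption 3.6.

Conversely, let $\varphi\ne0$ and $\lambda$ violate the assumption. The compact set $Z=\varphi(\mathbb M)$ satisfies $\lambda Z=Z$, and its projections to the real and imaginary axes have empty interior. So $Z$ contains no circle, and $\lambda$ has finite order $p\ge2$. Choose an open rectangle $O$ around a nonzero point of $Z$ such that $\partial O\cap Z=\emptyset$ and $O,\lambda O,\dots,\lambda^{p-1}O$ are disjoint. The sets $M_i=\varphi^{-1}(\lambda^iO)$ form a cycle. ∎

**Theorem 3.8 (Convergence of the value functions).** Suppose that

(i) Assumptions 3.4 and 3.6 hold, or

(ii) $\ell^*=0$ and $\chi=0$.

Then $W_N$ converges uniformly to a continuous function $\Phi$ with $T\Phi=\Phi$. If $\ell^*=0$, the restriction $\Phi|_{\mathbb M}$ is flat in case (i) and constant in case (ii).

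*Proof.* **Step 1: equicontinuity.** Let $\varepsilon>0$. By Lemma 3.5 or by $\chi=0$, we can choose $m_z$ and $\delta_z$ such that (6) implies
$$D_{m_z}(x',\xi_{i+m_z})\le\Sigma_i^{i+m_z}(\xi)+\varepsilon\qquad\text{for all }x'\in\mathbb X\cap B_{\delta_z}(\xi_i).$$
Take $\Gamma'$ and $L$ from Lemma 3.2. Let $\xi$ be a minimizer with horizon $N\ge L$, and let $i$ and $z$ be as in (6).

By Proposition 3.1, from every $x$ close enough to $\xi_0$ we can follow $\xi$ for $i$ steps, within distance $\min_{z\in\Gamma'}\delta_z$ and with additional cost at most $\varepsilon$. The required closeness does not depend on $N$ or $\xi$. We then join $\xi$ at time $i+m_z$ and obtain $W_N(x)\le W_N(\xi_0)+2\varepsilon$. The finitely many $W_N$ with $N<L$ are uniformly continuous, so $(W_N)$ is equicontinuous.

**Step 2: almost periodicity.** By the Arzelà–Ascoli theorem, the set $\Omega$ of uniform limit points of $(W_N)$ is nonempty and compact, and $T\Omega=\Omega$. A nonexpansive surjection of a compact metric space onto itself is an isometry [18, Theorem 1.6.15].

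Fix $\Phi\in\Omega$ and put $\Phi_j=(T|_\Omega)^j\Phi$ for $j\in\mathbb Z$. Since
$$\sup_j\|\Phi_{j+p}-\Phi_{j+q}\|_\infty=\|\Phi_p-\Phi_q\|_\infty,$$
each sequence $(\Phi_j(x))_j$ is almost periodic. It suffices to show that $\Phi_j$ does not depend on $j$. For then $T\Phi=\Phi$, and the nonincreasing sequence $\|W_N-\Phi\|_\infty$ has a subsequence tending to zero.

In case (ii), Lemma 3.3 gives $\Phi_{j+1}\le\Phi_j$, and (AP1) gives equality. Moreover, $\Phi(a)-\Phi(a')\le D_m(a,a')$ for all $m$, so $\Phi$ is constant on $\mathbb M$. From now on we consider case (i).

**Step 3: Fourier coefficients.** Define
$$\varphi_\lambda(x)=\lim_{P\to\infty}\frac1P\sum_{j=0}^{P-1}\lambda^{-j}\Phi_j(x).$$
These functions are continuous, because the $\Phi_j$ are equicontinuous. For every admissible step from $x$ to $x'$,
$$g(x)+\Phi_j(x')-\Phi_{j+1}(x)\ge0 .$$
Averaging over $j$ gives $\varphi_1\le T\varphi_1$. By (5), the left-hand side has mean zero when $(x,x')=(z_0,z_1)$ with $z\in\Gamma$. Hence (AP1) yields
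$$\Phi_{j+1}(z_0)=g(z_0)+\Phi_j(z_1)\qquad(z\in\Gamma,\ j\in\mathbb Z).\tag{8}$$
In particular, $\varphi_\lambda(z_1)=\lambda\varphi_\lambda(z_0)$ for $\lambda\ne1$.

**Step 4: flatness.** Let $z\in\Gamma$, $a=z_0$ and $z'=\theta^{-m}z$. For $x\in B_r(a)$, Lemma 3.5 gives
$$\Phi_j(x)\le\psi_z(x,z_m)+\Phi_{j-m}(z_m),\qquad \Phi_{j+m}(z_{-m})\le\psi_{z'}(z_{-m},x)+\Phi_j(x).$$
By (8), both are equalities at $x=a$. Therefore
$$\psi^-(x)\le\Phi_j(x)-\Phi_j(a)\le\psi^+(x),\tag{9}$$
where
$$\psi^+(x)=\psi_z(x,z_m)-\psi_z(a,z_m),\qquad\psi^-(x)=\psi_{z'}(z_{-m},a)-\psi_{z'}(z_{-m},x).$$
The function $\psi^+-\psi^-$ is nonnegative, vanishes at $a$, and has Hessian bounded by $2\gamma$. It is thus at most $\gamma|x-a|^2$, so
$$|\Phi_j(x)-\Phi_j(a)-\psi^+(x)|\le\gamma|x-a|^2 .$$
Since $\psi^+$ does not depend on $j$, we get $|\varphi_\lambda(x)-\varphi_\lambda(a)|\le\gamma|x-a|^2$ for $\lambda\ne1$. As $\varphi_\lambda$ is bounded, it is flat on $\mathbb M$. By Assumption 3.6 it vanishes there. By (AP2), $\Phi_j|_{\mathbb M}$ does not depend on $j$.

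If $\ell^*=0$, then $\psi_z,\psi_{z'}\ge0$, and so $\psi^-\le0\le\psi^+$. In this case (9) shows that $\Phi|_{\mathbb M}$ is itself flat.

**Step 5: extension to $\mathbb X$.** Let $x\in\mathbb X$ and $p,q\in\mathbb Z$. Choose successively a trajectory $\xi$ from $x$ with
$$\Phi_{q-k}(\xi_k)=g(\xi_k)+\Phi_{q-k-1}(\xi_{k+1}).$$
It is good, and for all $k$,
$$\Phi_p(x)-\Phi_q(x)\le\Phi_{p-k}(\xi_k)-\Phi_{q-k}(\xi_k).$$
By Lemma 3.2, $\xi_k$ comes arbitrarily close to $\mathbb M$. Step 4 and equicontinuity give $\Phi_p(x)\le\Phi_q(x)$. Exchanging $p$ and $q$ completes the proof. ∎

We can now prove the main result.

**Theorem 3.9 (Closed-loop estimates).** Let Assumption 2.1 hold.

(a) Every closed loop with horizon $N$ satisfies, for all $s\ge0$ and $P\ge1$,
$$\frac1P\sum_{k=s}^{s+P-1}\ell(x_k)\le\ell^*+\varepsilon_N+\frac{2K}{P},\qquad\text{where }\ \lim_{N\to\infty}\varepsilon_N\le\sigma.\tag{10}$$

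(b) Under Assumptions 3.4 and 3.6, $\varepsilon_N\to0$.

(c) Let $\ell^*=0$. Suppose that Assumptions 3.4 and 3.6 hold and $\mathbb M$ is thin, or that $\chi=0$. For every $\delta>0$ there is $N_\delta$ such that every closed loop with $N\ge N_\delta$ satisfies
$$\#\{k\ge0:\operatorname{dist}(x_k,\mathbb Y)\ge\delta\}\le\frac{K}{\alpha(\delta)}.\tag{11}$$

(d) In the setting of (c), suppose that $\mathbb M$ is rectifiably connected or that $\chi=0$. For every $\delta>0$ there are $k_\delta$ and $r_\delta>0$ such that, for all large $N$, every closed loop satisfies $\operatorname{dist}(x_k,\mathbb Y)<\delta$ for $k\ge k_\delta$. If $\operatorname{dist}(x_0,\mathbb M)\le r_\delta$, this holds for all $k\ge0$.

*Proof.* Part (a) follows by summing (4) and using Lemma 3.3. Part (b) follows from Theorem 3.8.

(c) Let $\Phi$ be the limit from Theorem 3.8. Then $0\le\Phi\le K$, and the compact set $\Phi(\mathbb M)$ has empty interior. Put $\eta_N=2\|W_{N-1}-\Phi\|_\infty$, so that $\eta_N\to0$. Since $x_{k+1}$ minimizes $W_{N-1}$ among the successors of $x_k$,
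$$\Phi(x_{k+1})\le\Phi(x_k)-\ell(x_k)+\eta_N.\tag{12}$$
We show that the errors $\eta_N$ do not accumulate.

Let $I=[t,t']$, with $t<t'$, be disjoint from $\Phi(\mathbb M)$. There are $L\in\mathbb N$ and $\mu>0$ such that every trajectory satisfies
$$\Phi(\xi_0),\dots,\Phi(\xi_{L-1})\in I\quad\Longrightarrow\quad\sum_{k<L}\ell(\xi_k)\ge\mu.\tag{13}$$
Otherwise, a diagonal argument gives an infinite trajectory in $\mathbb Y\cap\Phi^{-1}(I)$. This trajectory is good and stays at a positive distance from $\mathbb M$, contrary to Lemma 3.2.

Take $N$ so large that $L\eta_N<\min\{\mu,t'-t\}$. Suppose that $\Phi(x_i)<t$ and $\Phi(x_j)>t'$ for some $i<j$. We may assume that $\Phi(x_k)\in I$ for $i<k<j$. Divide the steps from time $i+1$ to time $j$ into blocks of length $L$ and a remainder. By (12) and (13), no full block increases $\Phi$. The remainder and the step at time $i$ together increase it by at most $L\eta_N<t'-t$. This is a contradiction, so $\Phi(x_k)$ never crosses $I$ upwards.

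Given $\varepsilon>0$, cover $[0,K]$ by finitely many consecutive intervals of length $\varepsilon/2$, and choose such an $I$ in the interior of each. For all large $N$, every closed loop then satisfies
$$\Phi(x_j)\le\Phi(x_i)+\varepsilon\qquad\text{for all }i\le j.\tag{14}$$

Put $q=\lfloor K/\alpha(\delta)\rfloor+1$. If there are $q$ instants with $\operatorname{dist}(x_k,\mathbb Y)\ge\delta$, apply (12) at these instants and (14) between them. This gives
$$q\,\alpha(\delta)\le K+q(\eta_N+\varepsilon),$$
which is false for small $\varepsilon$ and large $N$. Hence (11) holds.

(d) Here $\Phi$ equals a constant $\phi_0$ on $\mathbb M$. From every state there is a trajectory with $\Phi(\xi_k)=\ell(\xi_k)+\Phi(\xi_{k+1})$. It is good, so it comes arbitrarily close to $\mathbb M$. Hence $\Phi\ge\phi_0$, and $\Phi=T\Phi$ gives $\ell\le\Phi-\phi_0$.

Fix $\varepsilon>0$ with $2\varepsilon<\alpha(\delta)$. By (14), once $\Phi(x_k)\le\phi_0+\varepsilon$, the distance to $\mathbb Y$ stays below $\delta$. By continuity, this happens at $k=0$ if $x_0$ is close enough to $\mathbb M$.

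For general $x_0$, use (13) with $I=[\phi_0+\varepsilon,K+2\varepsilon]$. If $L\eta_N\le\mu/2$, then $\Phi$ decreases by at least $\mu/2$ over every $L$ steps spent in $I$. So we may take $k_\delta=L(\lfloor2K/\mu\rfloor+1)$. ∎

By (7), part (a) contains (1) in the limit $N\to\infty$. Under (A1)–(A3), the proof of Lemma 3.3 also applies with $s=\varepsilon_{\rm exc}$ and $m_z=2M-1$, which gives (1) for all large $N$. If $\varepsilon_{\rm exc}$ can be chosen arbitrarily small, then $\chi=0$, and parts (c) and (d) strengthen (1) without further hypotheses.

We turn to linear systems. Let $J$ and $R$ be constant, so that $F(x)=Ax$ and $\ell$ is the squared norm of an affine map. We no longer impose Assumption 2.1, and we set $g=\ell$ and $W_N=V_N+H$. Each $W_N$ is nonnegative and convex. A *steady state* is a constant trajectory.

**Lemma 3.10 (Blending of trajectories).** Let $(A,b)$ be controllable. There are $L_0\in\mathbb N$ and $\kappa_1>0$ with the following property. Let $\xi$ and $\xi'$ be trajectories of length $L\ge L_0$, and put $\tau=L_0/(2L)$. Then there is a trajectory $\hat\xi$ of length $L$ from $\xi_0$ to $(1-\tau)\xi'_L$ with
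$$\Sigma_0^L(\hat\xi)\le2\Sigma_0^L(\xi)+2\Sigma_0^L(\xi')+\kappa_1/L .$$

*Proof.* Choose coordinates with $Q=I$, so that $\|A\|\le1$ by (3). Choose $f\in\mathbb R^n$ with $(A+bf^\top)^n=0$.

We first steer all states to the origin. For small $\varepsilon>0$, the feedback $u=-\varepsilon b^\top Ax$ is admissible on $\mathbb X$, and $A_\varepsilon=(I-\varepsilon bb^\top)A$ has norm at most one. Suppose $A_\varepsilon v=\lambda v$ with $|\lambda|=1$ and $v\ne0$. Equality of norms forces $b^\top Av=0$ and $A^\top Av=v$. Hence $Av=\lambda v$, $A^\top v=\lambda^{-1}v$ and $b^\top v=0$, contradicting the Hautus test.

Thus $A_\varepsilon^k\to0$. Switching to $u=f^\top x$ near the origin steers every state to $0$ within a common number $k_0$ of steps. Let $\xi^0$ be such a trajectory from $\xi_0$, continued by zero.

Let $L\ge2(k_0+n)$. Put $w_k=0$ for $k\le k_0$ and $w_k=1$ for $k\ge L-n$, and interpolate linearly in between. Define
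$$\bar\xi_k=(1-w_k)\xi_k+w_k\xi'_k,\qquad\bar u_k=(1-w_k)u_k+w_ku'_k,$$
$$d_0=0,\qquad d_{k+1}=(A+bf^\top)d_k-(w_{k+1}-w_k)(\xi'_{k+1}-\xi_{k+1}).$$
Then $\bar\xi+d$ solves (2) with inputs $\bar u_k+f^\top d_k$, and $d_k=0$ for $k\le k_0$. Nilpotency gives $d_L=0$ and $|d_k|+|f^\top d_k|\le\kappa_0/L$, with $\kappa_0$ independent of $L$, $\xi$ and $\xi'$.

Put $\hat\xi=(1-\tau)(\bar\xi+d)+\tau\xi^0$. It has the required endpoints. For $k\le k_0$, its states and inputs are convex combinations of admissible ones. For $k>k_0$,
$$\hat\xi_k=(1-\tau)\bar\xi_k+\tau\cdot\frac{(1-\tau)d_k}{\tau},\qquad\frac{|d_k|}{\tau}\le\frac{2\kappa_0}{L_0},$$
and the inputs have the same form. Since $0$ is interior to $\mathbb X$ and $\mathbb U$, the trajectory $\hat\xi$ is admissible if $L_0$ is large enough.

Finally, $|\hat\xi_k-\bar\xi_k|=O(1/L)$ uniformly. Hence
$$\ell(\hat\xi_k)\le2\ell(\bar\xi_k)+O(L^{-2})\le2\ell(\xi_k)+2\ell(\xi'_k)+O(L^{-2}),$$
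and summation proves the claim. ∎

**Theorem 3.11 (Linear systems).** Let $J$ and $R$ be constant and $(A,b)$ controllable.

(a) If $\mathbb Y$ contains no steady state, there is $\mu>0$ such that every infinite trajectory satisfies $\liminf_P\frac1P\sum_{k<P}\ell(\xi_k)\ge\mu$.

(b) If $\mathbb Y$ contains a steady state, there is $\kappa>0$ such that every closed loop with horizon $N\ge1$ satisfies, for all $s,k\ge0$ and $P\ge1$,
$$\frac1P\sum_{j=s}^{s+P-1}\ell(x_j)\le\kappa\Big(\frac1P+\frac1N\Big),\qquad \ell(x_k)\le\kappa\Big(\frac1{k+1}+\frac1{\sqrt N}\Big).$$

*Proof.* (a) Limit points of the time averages of states and inputs are admissible steady-state pairs. By Jensen's inequality, we may take for $\mu$ the minimum of $\ell$ over the compact set of steady states.

(b) Let $\bar x\in\mathbb Y$ be a steady state. Then $W_N(\bar x)$ is nonincreasing in $N$ and at most $C$. All constants below depend only on the problem data. Since $\ell$ is bounded, it suffices to treat large $N$.

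**Step 1: boundedness.** Lemma 3.10 with $L=L_0$ and $\xi'\equiv\bar x$, together with convexity, gives
$$\max W_{N+L_0}\le\text{const}+\tfrac12\max W_N .$$
So Assumption 2.1 holds with $\ell^*=0$. Convexity now gives $W_j((1-\tau)x)\le W_j(x)+\tau K$. Hence, for all trajectories $\xi,\xi'$ of length $L\ge L_0$ and all $j\ge0$,
$$W_{j+L}(\xi_0)\le2\Sigma_0^L(\xi)+2\Sigma_0^L(\xi')+W_j(\xi'_L)+\kappa_2/L.\tag{15}$$

**Step 2: the middle of a minimizer.** Let $\xi$ be a minimizer with horizon $N$, and put $E(L)=\Sigma_L^{N-L}(\xi)$. Let $L_0\le L\le N/16$. Split each of $[4L,8L)$ and $[N-8L,N-4L)$ into four blocks of length $L$. Let $[i,i+L)$ and $[j,j+L)$ be the cheapest block in each. Their costs $S$ and $S'$ satisfy $S+S'\le E(4L)/4$.

Apply (15) to pass from $\xi$ to $\bar x$ on the first block and back on the second:
$$W_{N-i}(\xi_i)\le2S+W_{N-i-L}(\bar x)+\kappa_2/L,$$
$$W_{N-i-L}(\bar x)\le W_{N-j}(\bar x)\le2S'+W_{N-j-L}(\xi_{j+L})+\kappa_2/L .$$
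Since $W_{N-i}(\xi_i)-W_{N-j-L}(\xi_{j+L})\ge S+S'+E(8L)$, we obtain
$$E(8L)\le\tfrac14E(4L)+2\kappa_2/L .$$
Thus $a(L)=L\,E(4L)$ satisfies $a(2L)\le\frac12a(L)+4\kappa_2$ and $a(L_0)\le KL_0$. Let $L_N$ be the number of the form $2^pL_0$ in $(N/32,N/16]$. Iteration gives
$$E(4L_N)=O(1/N).\tag{16}$$

**Step 3: the average.** Put $i=5L_N$. Apply (15) to the segments of $\xi$ of length $L_N$ that start at times $i$ and $i-1$. By (16),
$$W_{N+1-i}(\xi_i)\le W_{N+1-i-L_N}(\xi_{i+L_N-1})+O(1/N)\le W_{N-i}(\xi_i)+O(1/N).$$
Adding $\Sigma_0^i(\xi)$ gives $W_{N+1}(\xi_0)\le W_N(\xi_0)+O(1/N)$. So $\varepsilon_N=O(1/N)$, and (10) yields the first estimate.

**Step 4: the pointwise estimate.** Put $\Lambda=W_N-\min W_N$, and let $\xi$ start at a minimum point of $W_N$. Apply (15) to $\bar x$ and the segment of $\xi$ on $[4L_N,5L_N]$. By (16),
$$W_{N-4L_N}(\bar x)\le\min W_N+O(1/N).$$
Let $L_0\le L\le\sqrt N$, so that $L\le4L_N$ for large $N$. Applying (15) to a closed-loop segment and $\bar x$ gives
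$$\Lambda(x_s)\le2\sum_{k=s}^{s+L-1}\ell(x_k)+O(1/L).$$
We insert this into the sum of (4) over the segment and use $L\varepsilon_N=O(1/L)$. The result is
$$\Lambda(x_{s+L})\le\tfrac12\Lambda(x_s)+\kappa_3/L.\tag{17}$$

Put $\rho_k=\max\{1/(k+1),N^{-1/2}\}$ and $\kappa_4=\max\{3L_0K,24\kappa_3\}$. We prove $\Lambda(x_k)\le\kappa_4\rho_k$ by induction. For $k<3L_0$ it follows from $\Lambda\le K$. For $k\ge3L_0$, take $L=\lfloor\min\{k/3,\sqrt N\}\rfloor$. Then $\rho_{k-L}\le\frac32\rho_k$ and $1/L\le6\rho_k$, so (17) gives
$$\Lambda(x_k)\le\big(\tfrac34\kappa_4+6\kappa_3\big)\rho_k\le\kappa_4\rho_k .$$
Finally, (4) gives $\ell(x_k)\le\Lambda(x_k)+\varepsilon_N$. ∎

## 4 Examples

The first two examples are covered by our theorems, although $\mathbb Y$ is not control invariant. The third shows that aperiodicity cannot be omitted.

### 4.1 Example 1: Linear pH system

The first example of [1] has $Q=I$, $b=(1,0,0)^\top$, $c=(0,1,1)^\top$, $y_{\rm ref}=1$, $C=5$ and
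$$J-R=\begin{bmatrix}-1&1&1\\1&-1&-1\\-1&1&0\end{bmatrix}.$$
The set $\mathbb Y$ is a segment of points $(2t-1,t,1-t)$, which $A$ maps to $(t,2t-1,1-t)$. Since $c^\top b=0$, the next value of $c^\top x$ is $t$ for every input. So only the point with $t=1$ has a successor in $\mathbb Y$, and (A2) fails by Remark 2.2.

That point is a steady state with input zero. The Kalman matrix of $(J-R,b)$ has determinant one. Since $J-R=2(A-I)(A+I)^{-1}$ is a polynomial in $A$, the pair $(A,b)$ is controllable. Hence Theorem 3.11(b) applies.

### 4.2 Example 2: Nonlinear pH system with a rotating regime

This example and the next use the following construction. Write $x=(v,\zeta)\in\mathbb R\times\mathbb R^{n-1}$, and take
$$Q=I,\qquad b=c=(1,0,\dots,0)^\top,\qquad y_{\rm ref}=20,\qquad C=450,\qquad\mathbb U=[-60,60].$$
The next value of $v$ can then be chosen freely, subject to the state constraint.

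Let $\mathbb D\subset\{v\ge19\}$ be compact, and put $\varrho=\operatorname{dist}(\cdot,\mathbb D)$. Suppose that $\varrho^2$ and a map $G$ into $\mathbb R^{n-1}$ are smooth near $\{\varrho\le\frac12\}$, with $|G|\le12$. Let $h$ be a smooth function with values in $[0,1]$, equal to $1$ on $\{\varrho\le\frac14\}$ and to $0$ on $\{\varrho\ge\frac12\}$. Define
$$F(x)=h(x)\Big(\sqrt{|x|^2-|G(x)|^2-128\varrho(x)^2},\ G(x)\Big).$$
The radicand is positive on the support of $h$.

This is a smooth pH system. Indeed, $A(x)=F(x)x^\top/|x|^2$, extended by zero at the origin, is smooth and has norm at most one. It has no eigenvalue $-1$, because $F(x)\ne-x$ for $x\ne0$. Define $J-R=2(A-I)(A+I)^{-1}$. Then $J_1^{-1}J_2=A$, and $R\succeq0$ because
$$w^\top(J-R)w=2(|A\xi|^2-|\xi|^2)\le0\qquad\text{for }w=(A+I)\xi .$$
Moreover, $\ell=(1-h^2)H+64h^2\varrho^2+(v-20)^2$, so
$$\ell=64\varrho^2+(v-20)^2\ \text{ if }\varrho\le\tfrac14,\qquad\ell>4\ \text{ otherwise}.\tag{18}$$
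By first choosing $v=0$, every state can be steered to every admissible point $(v,0)$ in two steps.

Now let $n=3$, regard $\zeta$ as a complex number, and fix $\vartheta\notin\pi\mathbb Z$. Let $\mathbb D$ consist of the circle $\{v=20,\ |\zeta-4|=4\}$ and the point $(20,-4)$. Put $G=4+e^{i\vartheta}(\zeta-4)+(v-20)$ near the circle and $G=4$ near the point.

Then $\mathbb Y=\mathbb D$, and the isolated point has no successor in $\mathbb Y$. The circle contains $(20,0)$, so Assumption 2.1 holds with $\ell^*=0$. The set $\mathbb M$ is the circle, on which the motion is rotation by $\vartheta$.

The constraints are inactive along this motion. The $\zeta$-components of $b$, $F'(z_2)b$ and $F'(z_2)F'(z_1)b$ are $0$, $1$, and $e^{i\vartheta}$ plus a real number. So Assumption 3.4 holds with $m=3$. By Proposition 3.7, all parts of Theorem 3.9 apply, although $\mathbb Y$ contains no steady state. This is true for both rational and irrational $\vartheta/2\pi$.

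### 4.3 Example 3: Failure in the presence of a cycle

We realize the waiting mechanism of Müller and Grüne [6, Example 4] in a smooth pH system. Let $n=2$, and let $\mathbb D$ consist of six points, with $G$ defined near them as follows.

| Point | $(20,0)$ | $(20,4)$ | $(21,8)$ | $(19,8)$ | $(21,12)$ | $(19,12)$ |
|---|---|---|---|---|---|---|
| $G$ | $v-16$ | $v-20$ | $8$ | $0$ | $12$ | $4$ |

Then $\mathbb Y=\mathbb M=\{(20,0),(20,4)\}$ is an orbit of period two. Assumption 2.1 holds with $\ell^*=0$, Assumption 3.4 holds with $m=2$, and $\mathbb M$ is thin.

Conditions (A1) and (A2) hold as well. So does (A3), with $M=2$ and a finite $\varepsilon_{\rm exc}$. Indeed, from any state, a point $w$ near $(20,4)$ is reached at time four through $\xi_2=(0,0)$ and $\xi_3=(w_2+16,0)$. A point $w$ near $(20,0)$ is reached through $\xi_2=(20,0)$ and $\xi_3=(w_2+20,4)$.

**Proposition 4.1.** For every $N\ge3$ there is an initial state from which every closed loop satisfies $\operatorname{dist}(x_k,\mathbb Y)\ge4$ for all $k\ge0$.

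*Proof.* Put $s=8$ for odd $N$ and $s=12$ for even $N$, and let $S=\{(v,s):|v-21|\le\frac14\}$. Let $\xi_0\in S$.

One candidate trajectory visits $(21,s)$ and $(19,s)$, follows $\mathbb Y$ for any remaining intermediate steps, and ends at $\xi_N=(0,0)$. The choice of $s$ makes this possible. For this candidate,
$$\sum_{k=1}^{N-1}\ell(\xi_k)+H(\xi_N)=2 .$$
By (18), every minimizer therefore has $\varrho(\xi_k)\le\frac14$ for $1\le k<N$ and $H(\xi_N)\le2$.

Since $\zeta_1=s$, the state $\xi_1$ lies in $S$ or within distance $\frac14$ of $(19,s)$. In the second case, the values $\zeta_2,\zeta_3,\dots$ alternate between the $\frac14$-neighborhoods of $0$ and $4$. The parity of $N$ then gives $\zeta_N\ge3.75$, so $H(\xi_N)>2$, a contradiction.

Hence the closed loop never leaves $S$, which has distance at least $4$ from $\mathbb Y$. ∎

Thus the residual in (1) need not vanish under the hypotheses of [1], and Assumption 3.6 cannot be deleted from Theorem 3.9(b) or (c).

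## 5 Conclusion

We have analyzed the energy-optimal MPC scheme of [1] without changing the algorithm. With bounded excess cost and a regular aperiodic optimal regime, its average cost tends to the optimum as the horizon grows. If the regime is also thin and lies in the turnpike set, the closed loop obeys the pointwise estimate (11). Among regular thin regimes with bounded excess cost, a cycle is therefore the only possible obstruction to average optimality, and Example 3 shows that this obstruction occurs. For controllable linear systems, one steady state in the turnpike set suffices and gives explicit rates.

We have not obtained a rate in the nonlinear case. We also do not know whether thinness is needed for (11), or whether the exponents in Theorem 3.11 are optimal.
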